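# A Projection Method for Monotone Linear Variational Inequality Problems with a Uniform Polylogarithmic Bound on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Pu's alternating direction method for monotone linear variational inequalities uses only matrix-vector products and projections onto a closed convex set $K$. It converges globally, but even for a fixed $2\times2$ matrix it can need order $1/\varepsilon$ iterations to reach residual $\varepsilon$. We give a method built from the same operations and from products with the transposed matrix. If the matrix is positive semidefinite, symmetric or not, and a primal-dual solution exists, the iterates converge to the solution nearest the starting point. If moreover $K$ is a polyhedron, residual $\varepsilon$ is reached in $O(\chi\log^2(LD/\varepsilon))$ steps. Here $L$ bounds the norm of the primal-dual matrix, $D$ is the initial distance to the solution set, and $\chi$ does not depend on the data vectors or the starting point. If $K$ is a box, one can take $\chi=8\theta^2$, where $\theta$ is a condition number of the principal submatrices. The method needs neither $\chi$ nor $D$. A bound with three logarithmic factors follows for a class of nonlinear problems on polyhedra.

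**Key words** linear variational inequality problem, projection method, global convergence, iteration complexity, condition number

## 0 Introduction

Let $H\in\mathbf R^{n\times n}$ satisfy $x^THx\ge0$ for all $x$; symmetry is not assumed. The problem studied here is to find $x^*\in X$ with

$$(x-x^*)^T(Hx^*+c)\ge0\quad\forall x\in X,\qquad X=\{x\in K\mid Ax=b\},\tag{1}$$

where $A\in\mathbf R^{m\times n}$ and $K$ is a nonempty closed convex set with an inexpensive projection $P_K$. Introducing a multiplier $y$ for the equations leads to the primal-dual problem of finding $u^*\in\Omega=K\times\mathbf R^m$ with

$$(u-u^*)^TF(u^*)\ge0\quad\forall u\in\Omega,\tag{2}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=Mu+q,\quad M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Unless stated otherwise, (2) is assumed to be solvable. Let $L>0$ be an upper bound on $\|M\|$, and let $D$ be the distance from the starting point $u^0$ to the solution set. With $N(u)$ the normal cone of $\Omega$ at $u$, we measure accuracy by

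$$e(u)=\operatorname{dist}\big(0,F(u)+N(u)\big).$$

Thus $e(u)\le\varepsilon$ means that $u$ solves (2) exactly after $(c,b)$ is changed by at most $\varepsilon$ in norm.

Building on [2, 3], Pu [1] gave the following method. Fix $0<\tau<2$ and $\mu>\|H+A^TA\|$, and put $B=\mu I-H-A^TA$. One iteration is

$$\begin{aligned}
\bar x^k&=P_K\big[\mu^{-1}(Bx^k-c+A^Ty^k+A^Tb)\big],\qquad d^k=x^k-\bar x^k,\\
\rho_k&=\frac{(d^k)^TBd^k+\|A\bar x^k-b\|^2}{\|Bd^k\|^2+\|A\bar x^k-b\|^2},\\
x^{k+1}&=P_K[x^k-\tau\rho_kBd^k],\qquad y^{k+1}=y^k-\tau\rho_k(A\bar x^k-b).
\end{aligned}\tag{3}$$

The main theorem of [1] states that these iterates converge to a solution of (2). It gives no rate.

Two kinds of rate are known for methods using such operations. The first is sublinear. Projection-contraction methods are analyzed in [4], and accelerated methods reach residual $\varepsilon$ in $O(LD/\varepsilon)$ steps [5]; see also [6]. The second is linear and holds for polyhedral $K$. It rests on Robinson's error bound [7, 8], and has been developed for restarted methods in linear and quadratic programming [9, 10]. Its constants depend on $b$ and $c$. In particular, the fast phase may be preceded by a long identification phase [11].

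The closest earlier result is that of Cole, Hertrich, Tao and Végh [12]. For linear programs with box constraints, so that $H=0$, they give a first-order method with $O(n^{1.5}m^2\|A\|_1^2\bar\kappa^3\log^3(\cdot))$ steps. Here $\bar\kappa$ is a circuit imbalance measure of $A$, and the accuracy and the data vectors enter only through the logarithm. Their method rounds a linear objective and fixes variables. Algorithms that solve linear systems can also have bounds depending only on the constraint matrix [13, 14], and this has been extended to separable quadratic programs [15]. We know of no published first-order bound of this kind for a general positive semidefinite $H$.

This paper proves such a bound. Like (3), our method converges for every closed convex $K$. For polyhedral $K$ it reaches residual $\varepsilon$ in $O(\chi\log^2(LD/\varepsilon))$ steps, where $\chi$ is determined by $M/L$ and the matrix of the inequalities defining $K$. For a box, such as $\mathbf R^n_+$, only principal submatrices of $M$ enter, and there is no further factor depending on the dimension.

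The method works with two copies of $u$, coupled through the classical gap function $F(z)^T(z-s)$, and changes their relative step sizes geometrically. A related doubling of an affine monotone operator appears in [16]. Changing the ratio of two step sizes is the primal weight device of [17], and our nested loops resemble double scaling for network flows [18]. The inner iteration is Tseng's [19]. The use of Hoffman's lemma [20] and of sign-conformal decompositions follows proximity arguments in linear programming, as in [12].

## 1 The New Algorithm

Dividing $F$ by $L$ leaves the solutions unchanged and divides $e$ by $L$. In Sections 1 and 2 we therefore assume $\|M\|\le1$. The only other property of $M$ used there is that $S=(M+M^T)/2$ is positive semidefinite. We write $\|\xi\|_S^2=\xi^TS\xi$ and note that $\|S\xi\|\le\|\xi\|_S$.

For an integer $J\ge1$ put

$$\beta=2^{-J},\qquad F_\beta(u)=F(u)+\beta(u-u^0).$$

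**Algorithm.** Given $u^0$, let $u^k$, for $k=1,2,\dots$, be the output of the following stage with $J=2^k$.

*Stage with parameter $J$.* Begin with $\lambda=1$.

1. Starting from $w=u^0$, replace $w$ by the sweep $\Sigma(w)$, defined below, $2J+3$ times.
2. Compute
$$\bar u=P_\Omega[w-F_\beta(w)],\qquad r=\big((1-\beta)I-M\big)(w-\bar u).\tag{4}$$
If $\|r\|\le\beta^2\|\bar u-u^0\|$, output $\bar u$. Otherwise halve $\lambda$ and return to 1.

*Sweep $\Sigma(w)$.* Put $z_{-1}=w$ and $\zeta_{-1}=(0,w)$. For $j=0,\dots,J$, let $t_j=2^{-j}$ and define, with the abbreviation $z=z_{j-1}+t_jp$,

$$G_j(p,s)=\begin{pmatrix}F_\beta(z)+M^T(z-s)+\lambda p\\ t_j^{-1}\big[F_\beta(s)+M(z-s)\big]+\lambda(s-w)\end{pmatrix},\qquad \Omega_j=t_j^{-1}(\Omega-z_{j-1})\times\Omega .$$

Starting from $\zeta_{j-1}$, apply $70/\lambda$ times the update $\zeta\mapsto\zeta^+$ given by

$$\bar\zeta=P_{\Omega_j}\big[\zeta-\tfrac1{10}G_j(\zeta)\big],\qquad \zeta^+=\bar\zeta-\tfrac1{10}\big(G_j(\bar\zeta)-G_j(\zeta)\big).\tag{5}$$

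Call the result $\zeta_j=(p_j,s_j)$ and put $z_j=z_{j-1}+t_jp_j$. After level $J$, return $\Sigma(w)=s_J$.

A *step* means one execution of (4) or (5). It needs at most two projections onto $K$, and a fixed number of vector operations and products with $H,H^T,A,A^T$. Only a fixed number of vectors is stored.

We next derive the relations on which the analysis rests. The linear part of $G_j$ is

$$\begin{pmatrix}0&-M^T\\M&0\end{pmatrix}+\begin{pmatrix}t_j(2S+\beta I)&0\\0&(\beta/t_j)I\end{pmatrix}+\lambda I .$$

Since $\beta\le t_j\le1$ and $\lambda\le1$, the map $G_j$ is $\lambda$-strongly monotone and $5$-Lipschitz. Its variational inequality on $\Omega_j$ therefore has a unique solution $\hat\zeta_j=(\hat p_j,\hat s_j)$.

In (5), the vector $10(\zeta-\zeta^+)-G_j(\bar\zeta)$ is normal to $\Omega_j$ at $\bar\zeta$, and $\|\zeta^+-\bar\zeta\|\le\frac12\|\zeta-\bar\zeta\|$. Hence

$$\begin{aligned}
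\|\zeta-\hat\zeta_j\|^2-\|\zeta^+-\hat\zeta_j\|^2
&=\|\zeta-\bar\zeta\|^2-\|\zeta^+-\bar\zeta\|^2+2(\zeta-\zeta^+)^T(\bar\zeta-\hat\zeta_j)\\
&\ge\tfrac34\|\zeta-\bar\zeta\|^2+\tfrac\lambda5\|\bar\zeta-\hat\zeta_j\|^2\ \ge\ \tfrac\lambda{10}\|\zeta-\hat\zeta_j\|^2 .
\end{aligned}$$

As $(1-\lambda/10)^{70/\lambda}\le\exp(-7)<2^{-10}$, we obtain

$$\eta_j:=\|\zeta_j-\hat\zeta_j\|\le\tfrac1{32}\|\zeta_{j-1}-\hat\zeta_j\|.\tag{6}$$

Let $v$ be the unique solution of the variational inequality for $F_\beta$ on $\Omega$. It exists whether or not (2) is solvable. Put

$$\hat z_j=z_{j-1}+t_j\hat p_j,\qquad a_j=\hat s_j-w.$$

Dropping the index $j$, we can write the conditions defining $\hat\zeta_j$ and $v$ as

$$\begin{aligned}
\pi_z&:=-\big[F_\beta(\hat z)+M^T(\hat z-\hat s)+\lambda\hat p\big]\in N(\hat z),\\
\pi_s&:=-\big[F_\beta(\hat s)+M(\hat z-\hat s)+\lambda ta\big]\in N(\hat s),\\
\pi_v&:=-F_\beta(v)\in N(v).
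\end{aligned}\tag{7}$$

Subtraction gives

$$\begin{aligned}
\pi_z-\pi_v&=-2S(\hat z-v)+M^T(\hat s-v)-\beta(\hat z-v)-\lambda\hat p,\\
\pi_s-\pi_v&=-M(\hat z-v)-\beta(\hat s-v)-\lambda ta,\\
\pi_z-\pi_s&=-(M^T+\beta I)(\hat z-\hat s)-\lambda(\hat p-ta).
\end{aligned}\tag{8}$$

Taking inner products, we find

$$\begin{aligned}
&(\pi_z-\pi_v)^T(\hat z-v)+(\pi_s-\pi_v)^T(\hat s-v)+2\|\hat z-v\|_S^2+\beta\|\hat z-v\|^2+\beta\|\hat s-v\|^2\\
&\qquad=-\lambda\hat p^T(\hat z-v)-\lambda t\,a^T(\hat s-v)
\end{aligned}\tag{9}$$

and

$$(\pi_z-\pi_s)^T(\hat z-\hat s)+\|\hat z-\hat s\|_S^2+\beta\|\hat z-\hat s\|^2=-\lambda(\hat p-ta)^T(\hat z-\hat s).\tag{10}$$

Every term on the left of (9) and (10) is nonnegative, because $N$ is monotone.

Finally we compare consecutive levels. The map

$$(z,s)\mapsto\big(F_\beta(z)+M^T(z-s),\ F_\beta(s)+M(z-s)\big)$$

is monotone. For $j\ge1$ we have $t_{j-1}=2t_j$ and

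$$\hat z_j-\hat z_{j-1}=t_j\big[\hat p_j+2(p_{j-1}-\hat p_{j-1})\big].$$

So (7) at levels $j$ and $j-1$ yields, after division by $\lambda t_j$,

$$(\hat p_j-\hat p_{j-1})^T\big[\hat p_j+2(p_{j-1}-\hat p_{j-1})\big]+(a_j-2a_{j-1})^T(a_j-a_{j-1})\le0.\tag{11}$$

## 2 Global Convergence

We first define the constant that governs the rate. For points $s,z,v\in\Omega$ and normals $\pi_s\in N(s)$, $\pi_z\in N(z)$, $\pi_v\in N(v)$, put

$$\begin{gathered}
\xi=s-v,\qquad \pi=\pi_z-\pi_v,\qquad \omega^2=\|M\xi+\pi\|^2+\|\xi\|_S^2+\Gamma,\\
\Gamma=(\pi_z-\pi_v)^T(z-v)+(\pi_s-\pi_v)^T(s-v)+(\pi_z-\pi_s)^T(z-s).
\end{gathered}$$

Call a number $\chi\ge1$ *admissible* if, for all such points and normals, there is a vector $g$ with

$$Sg=0,\qquad(\pi_s-\pi_v)^Tg\ge0,\qquad(z-v)^TMg\le0\tag{12}$$

and $\|\xi-g\|^2\le\chi\omega^2$. This definition does not involve $q$, $u^0$ or $\beta$. Below, $\chi$ denotes any admissible number, and $\chi=\infty$ if there is none.

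**Lemma 1** If $K=\{x\mid Wx\le d\}$, there is an admissible $\chi<\infty$ that depends only on $M$ and $W$.

**Proof** Put $C_1=N(z)-N(v)$ and $C_2=N(s)-N(v)$, and consider the polyhedral cone

$$\mathcal C=\{g\mid Sg=0,\ -Mg\in C_1,\ a^Tg\ge0\ \ \forall a\in C_2\}.$$

By monotonicity of $N$, every element of $C_1$ has a nonnegative inner product with $z-v$. Hence every $g\in\mathcal C$ satisfies (12).

The vector $\xi$ satisfies the last group of constraints of $\mathcal C$, again by monotonicity. For the other two groups,

$$\|S\xi\|\le\omega,\qquad \operatorname{dist}(-M\xi,C_1)\le\|M\xi+\pi\|\le\omega.$$

Hoffman's lemma [20] states that for each matrix $V$ there is a constant $h_V$ with $\operatorname{dist}(\xi,\{g\mid Vg\le0\})\le h_V\|(V\xi)_+\|$ for all $\xi$. Describing $C_1$ by finitely many inequalities and $C_2$ by finitely many generators, we conclude that $\operatorname{dist}(\xi,\mathcal C)$ is at most $\omega$ times a constant determined by $M$, $C_1$ and $C_2$. Each normal cone is generated by a subset of the rows of $W$, padded with zeros. So the pair $(C_1,C_2)$ ranges over a finite family determined by $W$, and we take the largest constant. ∎

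For a box the constant can be made explicit. Suppose that $\Omega$ is a product of closed intervals, bounded or not. Let $Z$ be the set of indices whose interval is $\mathbf R$; it includes the indices of $y$. With $M_{UU}^+$ the Moore-Penrose inverse of a principal submatrix, put

$$\theta=\max\Big\{1,\ \max_{U\supseteq Z}\|M_{UU}^+\|\Big\}.\tag{13}$$

The $M_{UU}$ are the matrices of the linear systems that remain when some variables are fixed at their bounds. For unscaled data, $\|M_{UU}^+\|$ is multiplied by $L$.

**Lemma 2** If $K$ is a box, then $8\theta^2$ is admissible.

**Proof** We first round $(\xi,\pi)$ to a pair with disjoint supports. For each index $i$,

$$\xi_i\pi_i=-\pi_{z,i}(z_i-s_i)+\pi_{z,i}(z_i-v_i)+\pi_{v,i}(v_i-s_i).$$

Since $\Omega$ is a box, $\Gamma$ is the sum over $i$ of six nonnegative products, three of which appear here. Hence $\sum_i|\xi_i\pi_i|\le\Gamma$.

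Let $\mathcal I=\{i\mid|\xi_i|\ge|\pi_i|\}$. Normals vanish on $Z$, so $Z\subseteq\mathcal I$. Let $\xi'$ equal $\xi$ on $\mathcal I$ and zero elsewhere. Let $\pi'$ equal $\pi$ off $\mathcal I$ and zero on $\mathcal I$. Then

$$\|\xi-\xi'\|^2+\|\pi-\pi'\|^2=\sum_i\min\{\xi_i^2,\pi_i^2\}\le\Gamma,$$

so $f=M\xi'+\pi'$ satisfies $\|f\|\le\sqrt3\,\omega$.

Say that a number *conforms* to a second number if it is zero or their product is positive. Define the polyhedron

$$\mathcal P(f)=\{h\mid h_i\text{ conforms to }\xi'_i\text{ for }i\notin Z,\ \ (f-Mh)_i\text{ conforms to }\pi'_i\text{ for all }i\}.$$

It contains $\xi'$. Its recession cone is $\mathcal P(0)$, and its lineality space is $\Lambda=\{g\mid\operatorname{supp}g\subseteq Z,\ Mg=0\}$. Therefore $\xi'=g+\bar h$, where $g\in\mathcal P(0)$ and $\bar h$ is a convex combination of vertices of $\mathcal P(f)\cap\Lambda^\perp$.

The vector $g$ is supported in $\mathcal I$, and $Mg$ is supported outside $\mathcal I$. So $g^TMg=0$, which gives $Sg=0$. The other two conditions in (12) hold term by term, by conformity and the inequalities $(\pi_{s,i}-\pi_{v,i})\xi_i\ge0$ and $\pi_i(z_i-v_i)\ge0$.

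It remains to bound a vertex $h$. Put

$$C=Z\cup\operatorname{supp}h,\qquad T=\{i\mid(Mh)_i=f_i\},$$

so that $C\subseteq\mathcal I\subseteq T$. Every vector $x$ supported in $C$ with $(Mx)_T=0$ belongs to $\Lambda$. Otherwise, $h$ could be moved a little in both directions along the component of $x$ in $\Lambda^\perp$ without leaving $\mathcal P(f)\cap\Lambda^\perp$.

Choose a minimal set $U$ with $C\subseteq U\subseteq T$ such that the columns of $M_{TT}$ indexed by $U$ span its column space. Suppose that $x$ is supported in $U$ and $(Mx)_U=0$. Then $x^TMx=0$, so $M^Tx=-Mx$ and $(M^Tx)_U=0$. By the spanning property $(M^Tx)_T=0$, and thus $(Mx)_T=0$. Minimality of $U$ now forces $x$ to vanish on $U\setminus C$. Hence $x\in\Lambda$.

It follows that $h_U$ is orthogonal to the kernel of $M_{UU}$. Since $M_{UU}h_U=f_U$, we get $h_U=M_{UU}^+f_U$ and $\|h\|\le\theta\|f\|$. Finally,

$$\|\xi-g\|\le\|\xi-\xi'\|+\|\bar h\|\le(1+\sqrt3)\theta\omega\le\sqrt8\,\theta\omega.\qquad∎$$

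The next theorem is the contraction property of a sweep. When $\chi$ is finite, one value of $\lambda$ serves for every $\beta$, however small.

**Theorem 1** Let $K$ be any nonempty closed convex set, and let $v$ solve the variational inequality for $F_\beta$ on $\Omega$. If $\lambda\min\{\chi,1/\beta\}\le2^{-13}$, then for every $w$,

$$\|\Sigma(w)-v\|\le\tfrac12\|w-v\|.$$

**Proof** Put $\delta=\|w-v\|$ and $R=\max\{\delta,\|a_0\|,\dots,\|a_J\|\}$.

*Step 1: bounds that do not grow with the number of levels.* Let $V_j=\|\hat p_j\|^2-\|a_j\|^2$. For $j\ge1$ write $\Delta p=\hat p_j-\hat p_{j-1}$ and $\Delta a=a_j-a_{j-1}$. We have

$$2\Delta p^T\hat p_j=\|\hat p_j\|^2-\|\hat p_{j-1}\|^2+\|\Delta p\|^2,$$

$$2(a_j-2a_{j-1})^T\Delta a=3\|\Delta a\|^2-\|a_j\|^2+\|a_{j-1}\|^2.$$

Thus (11) gives

$$V_j-V_{j-1}\le-\|\Delta p\|^2-3\|\Delta a\|^2+4\|\Delta p\|\eta_{j-1}\le-\tfrac12\|\hat\zeta_j-\hat\zeta_{j-1}\|^2+8\eta_{j-1}^2 .$$

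By (6) and the triangle inequality,

$$256\eta_j^2\le\tfrac12\eta_{j-1}^2+\tfrac12\|\hat\zeta_j-\hat\zeta_{j-1}\|^2.$$

Adding the last two inequalities shows that $V_j+256\eta_j^2$ is nonincreasing in $j$.

At level $0$ we have $t_0=1$, $\hat z_0=w+\hat p_0$ and $\hat s_0=w+a_0$. The right side of (9) is nonnegative, so

$$\|\hat p_0\|^2+\|a_0\|^2\le(\hat p_0+a_0)^T(v-w).$$

Hence $\|\hat p_0\|^2+\|a_0\|^2\le2\delta^2$, and (6) gives $256\eta_0^2\le\delta^2/2$. Consequently, for all $j$,

$$\|\hat p_j\|^2+256\eta_j^2\le\|a_j\|^2+\tfrac52\delta^2\le\tfrac72R^2 .$$

In particular $\eta_j\le R/8$, and both $\|\hat p_j\|$ and $\|p_j\|$ are at most $\frac{17}{16}\sqrt{7/2}\,R\le2R$. Since $\hat z_j-w=\sum_{i<j}t_ip_i+t_j\hat p_j$, we get $\|\hat z_j-w\|\le4R$. Therefore

$$\|\hat z_j-v\|\le5R,\qquad\|\hat z_j-\hat s_j\|\le5R,\qquad\|\hat s_j-v\|\le2R .$$

*Step 2: approximation of $\hat s_j-v$.* Fix $j$ and drop it from the notation. Take the points $\hat s,\hat z,v$ with the normals (7), so that $\xi=\hat s-v$. We show that some $g$ satisfies (12) and

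$$\|\xi-g\|\le R/5.\tag{14}$$

By Step 1, the right sides of (9) and (10) are at most $12\lambda R^2$ and $15\lambda R^2$, respectively. If $\lambda/\beta\le2^{-13}$, then (9) gives $\|\xi\|^2\le12\lambda R^2/\beta\le R^2/25$, and we take $g=0$.

Otherwise $\lambda\chi\le2^{-13}$. We have $\|\xi\|_S^2\le2\|\hat z-v\|_S^2+2\|\hat z-\hat s\|_S^2$. Adding twice (10) to (9) therefore gives

$$\|\xi\|_S^2+\Gamma\le42\lambda R^2.$$

By the first line of (8),

$$M\xi+\pi=-2S(\hat z-\hat s)-\beta(\hat z-v)-\lambda\hat p .$$

Using (9), (10) and $\beta,\lambda\le1$, we obtain

$$\|M\xi+\pi\|\le(2\sqrt{15}+\sqrt{12}+2)\sqrt\lambda\,R.$$

Thus $\omega^2\le225\lambda R^2$. Admissibility provides a vector $g$ satisfying (12) with $\|\xi-g\|^2\le225\cdot2^{-13}R^2\le R^2/25$, as required.

*Step 3: location of $\hat s_j$.* Since $Sg=0$, (12) gives

$$g^TM(\hat z-v)=-(\hat z-v)^TMg\ge0.$$

Combining this with $(\pi_s-\pi_v)^Tg\ge0$ and the second line of (8), we find

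$$\big[\beta(\hat s-v)+\lambda t(\hat s-w)\big]^Tg\le0 .$$

In other words, $(\hat s-\tilde w)^Tg\le0$, where

$$\tilde w=\frac{\beta v+\lambda tw}{\beta+\lambda t}$$

lies on the segment from $v$ to $w$. Substitute $g=(\hat s-\tilde w)+(\tilde w-v)-(\xi-g)$. The Cauchy-Schwarz inequality and (14) give

$$\|\hat s-\tilde w\|\le\|\tilde w-v\|+R/5 .\tag{15}$$

Hence, for every $j$,

$$\|a_j\|\le\|w-\tilde w\|+\|\tilde w-v\|+R/5=\delta+R/5.$$

By the definition of $R$, this implies $R\le5\delta/4$.

At the last level $t_J=\beta$, so $\|\tilde w-v\|\le\lambda\delta$. Using (15) once more, and $\lambda\le2^{-13}$,

$$\|s_J-v\|\le\eta_J+\frac R5+2\lambda\delta\le\Big(\frac{13}{32}+2\lambda\Big)\delta\le\frac\delta2 .\qquad∎$$

**Lemma 3** Whether or not (2) is solvable, a stage with parameter $J$ ends after at most $2^{25}\min\{\chi,2^J\}J^2$ steps. Its output satisfies

$$\|\bar u-v\|\le2\beta\|v-u^0\|,\qquad e(\bar u)\le3\beta\|v-u^0\|.\tag{16}$$

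**Proof** Put $d_0=\|v-u^0\|$. By (4), $r\in F_\beta(\bar u)+N(\bar u)$, so strong monotonicity gives $\|\bar u-v\|\le\|r\|/\beta$.

Suppose that the stopping test holds. Then $\|\bar u-v\|\le\beta\|\bar u-u^0\|$. As $\beta\le\frac12$, this implies $\|\bar u-u^0\|\le2d_0$. Together with $e(\bar u)\le\|r\|+\beta\|\bar u-u^0\|$, these inequalities prove (16).

Now suppose that $\lambda$ satisfies the hypothesis of Theorem 1. After $2J+3$ sweeps we have $\|w-v\|\le\beta^2d_0/8$. Since $S$ is positive semidefinite and $\|M\|\le1$, we have $\|(1-\beta)I-M\|\le\sqrt2$. Also $v=P_\Omega[v-F_\beta(v)]$. Therefore

$$\|\bar u-v\|\le\sqrt2\|w-v\|\le d_0/2,\qquad\|r\|\le\sqrt2(1+\sqrt2)\|w-v\|\le\beta^2d_0/2 .$$

The first inequality gives $\|\bar u-u^0\|\ge d_0/2$, so the test holds.

The values of $1/\lambda$ that are tried thus sum to at most $2^{15}\min\{\chi,2^J\}$. Each trial takes $70(2J+3)(J+1)/\lambda+1\le2^{10}J^2/\lambda$ steps, which proves the bound. ∎

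The main theorem follows.

**Theorem 2** Let $H$ be positive semidefinite, not necessarily symmetric, let $\|M\|\le1$, and suppose that (2) is solvable.

(a) For every nonempty closed convex $K$, the sequence $\{u^k\}$ is well defined and converges to the solution of (2) nearest to $u^0$. Moreover, $e(u^k)\le3\cdot2^{-2^k}D$ for $k\ge1$.

(b) If $K=\{x\mid Wx\le d\}$, there is a finite $\chi$, depending only on $M$ and $W$, with the following property. For every $0<\varepsilon<D$, the algorithm produces an iterate with $e(u^k)\le\varepsilon$ within a total of

$$2^{28}\,\chi\,\log_2^2(3D/\varepsilon)$$

steps.

(c) If $K$ is a box, (b) holds with $\chi=8\theta^2$, where $\theta$ is given by (13).

**Proof** Every stage ends, by Lemma 3. The solution set of (2) is closed and convex; let $u^\dagger$ be its point nearest to $u^0$. Write $v_\beta$ for $v$. Since $-\beta(v_\beta-u^0)\in F(v_\beta)+N(v_\beta)$, monotonicity gives

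$$(v_\beta-u^0)^T(v_\beta-u^\dagger)\le0,\qquad\text{and hence}\qquad\|v_\beta-u^0\|\le D.\tag{17}$$

As $\beta\to0$, every cluster point of $v_\beta$ solves (2) and lies within distance $D$ of $u^0$. So $v_\beta\to u^\dagger$, as is classical for Tikhonov regularization. Part (a) now follows from (16).

For (b), take the first $k\ge1$ with $2^k\ge\log_2(3D/\varepsilon)$. Then $e(u^k)\le\varepsilon$ and $2^k\le2\log_2(3D/\varepsilon)$. By Lemmas 1 and 3, the first $k$ stages take at most

$$2^{25}\chi\sum_{i=1}^k4^i\le2^{28}\chi\log_2^2(3D/\varepsilon)$$

steps. Using Lemma 2 in place of Lemma 1 gives (c). ∎

For unscaled data, $D/\varepsilon$ is replaced by $LD/\varepsilon$.

Pu [1] asked about extensions to nonlinear problems. Because $\chi$ does not depend on $q$, our bound carries over to maps of the form

$$\tilde F(u)=Mu+q-E^T\Phi(Eu),\tag{18}$$

where $\|M\|\le1$, $u^TMu\ge\|Eu\|^2$ for all $u$, and $\Phi$ is $(1-2\alpha)$-Lipschitz for some $0<\alpha\le\frac12$.

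Up to scaling, this class contains every sum of a monotone affine map and a map $E_0^T\Psi(E_0u)$, where $\Psi$ is $\sigma$-strongly monotone and $\ell$-Lipschitz on the whole space. Terms of the latter kind occur in asymmetric traffic assignment [21]. To obtain (18), add and subtract $(\ell^2/\sigma)E_0^TE_0u$. The map $I-(\sigma/\ell^2)\Psi$ is Lipschitz with constant $\sqrt{1-\sigma^2/\ell^2}$, so one may take $\alpha=\sigma^2/(4\ell^2)$.

**Corollary** Let $K$ be a polyhedron, and let $\chi$ be admissible for the matrix $M$ in (18). Suppose that the variational inequality for $\tilde F$ on $\Omega$ has a solution within distance $D$ of $u^0$. If $2^{-J}\le\alpha^2$, a point whose residual for $\tilde F$ is at most $10\cdot2^{-J}D/\alpha$ can be computed with $O(\chi J^3/\alpha)$ steps and $O(J/\alpha)$ evaluations of $\Phi$.

**Proof** Put $u_0=u^0$. Let $u_{i+1}$ be the output of a stage with parameter $J$ and starting point $u^0$, applied with $q$ replaced by $q-E^T\Phi(Eu_i)$. Let $v_i$ be the regularized solution of that linear problem.

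The map $\tilde F$ is monotone and continuous, so the problem for $\tilde F+\beta(\cdot-u^0)$ has a unique solution $\tilde v$. As in (17), $\|\tilde v-u^0\|\le D$. Put $\delta_i=\|E(u_i-\tilde v)\|$. Since $\|E\|\le1$, we have $\delta_0\le D$.

Adding the variational inequalities for $v_i$ and $\tilde v$ gives

$$\|E(v_i-\tilde v)\|^2+\beta\|v_i-\tilde v\|^2\le(1-2\alpha)\,\delta_i\,\|E(v_i-\tilde v)\|.$$

Hence $\|E(v_i-\tilde v)\|\le(1-2\alpha)\delta_i$ and $\|v_i-u^0\|\le D+\delta_i/(2\sqrt\beta)$. By (16) and $\sqrt\beta\le\alpha$,

$$\delta_{i+1}\le(1-\alpha)\delta_i+2\beta D.$$

So $\delta_i\le3\beta D/\alpha$ for $i\ge J/\alpha$. For such $i$, the residual of $u_{i+1}$ for $\tilde F$ is at most

$$3\beta\|v_i-u^0\|+\delta_i+\delta_{i+1}\le10\beta D/\alpha.$$

Lemma 3 bounds the cost of each of the $\lceil J/\alpha\rceil+1$ stages. ∎

## 3 A Test Problem

We compare the two methods on the test matrix of [1] with $n=2$, changing the vector $c$ and the starting point. The comparison is analytical; no computations are reported. For $0<\varepsilon<\frac12$ let

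$$H=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad A=(1,1),\quad b=1,\quad c=\begin{pmatrix}2\varepsilon-1\\0\end{pmatrix},\quad K=\mathbf R^2_+,\quad u^0=\big(\tfrac12,\tfrac12,\tfrac12\big)^T .$$

The point $(0,1,1)^T$ solves (2), so $D\le1$. The matrix $M$ does not depend on $\varepsilon$. By Theorem 2, the new algorithm reaches residual $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps.

Now let $u^k$ denote the iterates of (3), with any fixed $\mu$ and $\tau$. For every $u$ we have $(1,-1,-1)F(u)=2\varepsilon$. Thus $e(u)\ge2\varepsilon/\sqrt3>\varepsilon$ whenever both components of $x$ are positive.

The projection defining $\bar x^k$ gives

$$(x^0-\bar x^k)^T\big[-Bd^k+H\bar x^k+c-A^Ty^k+A^T(A\bar x^k-b)\big]\ge0.$$

Also,

$$(\bar x^k-x^0)^T(Hx^0+c-A^Ty^0)=2\varepsilon\big(\bar x_1^k-\tfrac12\big)\ge-\varepsilon .$$

Add these inequalities, and use $Ax^0=b$ and the semidefiniteness of $H$. With $\varphi_k\ge0$ the numerator of $\rho_k$, the result is

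$$(x^k-x^0)^TBd^k+(y^k-y^0)^T(A\bar x^k-b)\ge\varphi_k-\varepsilon .$$

We have $\rho_k\le\bar\rho:=\max\{1,\|B^{-1}\|\}$. Since $P_K$ is nonexpansive,

$$\|u^{k+1}-u^0\|^2\le\|u^k-u^0\|^2-\tau(2-\tau)\rho_k\varphi_k+2\tau\rho_k\varepsilon\le\|u^k-u^0\|^2+4\bar\rho\varepsilon .$$

For all $k<1/(16\bar\rho\varepsilon)$ it follows that $\|u^k-u^0\|<\frac12$, so $x^k>0$ and $e(u^k)>\varepsilon$. Method (3) therefore needs at least $1/(16\bar\rho\varepsilon)$ iterations on this family.

## 4 Conclusion

We have given a method for monotone linear variational inequalities that uses only matrix-vector products and projections and converges under the hypotheses of [1]. On polyhedra it reaches residual $\varepsilon$ in $O(\chi\log^2(LD/\varepsilon))$ steps, with $\chi$ independent of $b$, $c$ and the starting point. On boxes one can take $\chi=8\theta^2$.

Unlike (3), the method uses products with $H^T$. The analysis assumes exact arithmetic, and its absolute constants are large, although a stage stops at the first $\lambda$ that passes the test. The gain over known linear rates lies in the uniformity: for one fixed pair $(b,c)$ and $\varepsilon\to0$, a linearly convergent method is eventually faster. We do not know whether $\theta^2$ can be replaced by $\theta$, or the squared logarithm by a single one, for all positive semidefinite $H$.
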